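# A short proof of superlinear Krylov–Uzawa convergence on $C^3$ domains, with a corrected rate in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conjugate gradient version of the Uzawa method for the Stokes problem, on the operator level, in a bounded $C^3$ domain of $\mathbf R^d$, $d\ge2$. A short argument based on the mean value property shows that the $k$th root of the $k$th error is $O(k^{-1/(d-1)})$. For $d=2$ this proves the estimate $O(\ln k/k)$ of Axelsson and Karátson and removes the logarithm. For $d=3$ their rate $O(k^{-2/3})$ is false: for a suitable spheroid and initial pressure, our rate $O(k^{-1/2})$ cannot be improved.

**Mathematics Subject Classification** 65J10 · 65F10 · 35P15

## 1 Introduction

Consider the Stokes system

$$-\Delta\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0,\qquad \mathbf u|_{\partial\Omega}=0 \tag{1.1}$$

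in a bounded connected domain $\Omega\subset\mathbf R^d$ with $\partial\Omega\in C^3$. The Krylov–Uzawa iteration eliminates the velocity and applies the conjugate gradient (CG) method to the equation for the pressure. We consider it in function space, with exact Poisson solves. The main theorem of Axelsson and Karátson [3, Theorem 5.2] states that

$$\Big(\|\mathbf u_{k+1}-\mathbf u^*\|_{H_0^1}+\|p_k-p^*\|_{L^2}\Big)^{1/k}=\begin{cases}O(\ln k/k)& (d=2),\\ O(k^{-2/3})&(d=3).\end{cases} \tag{1.2}$$

We prove the bound $O(k^{-1/(d-1)})$. In the plane this is stronger than (1.2). In three dimensions it is weaker, and necessarily so: **the case $d=3$ of (1.2) is false**. We give a counterexample, which also shows that $1/2$ is the best exponent valid for all three-dimensional $C^3$ domains and all data.

The argument in [3] starts from a regularity theorem of Crouzeix [7]. It then uses the singular values of a non-self-adjoint restriction, Weyl's inequality between eigenvalues and singular values, Weyl's law for the Neumann Laplacian, and a CG theory for perturbations of algebraic operators. We keep only Crouzeix's estimate, and we include its proof. The spectral machinery is replaced by a direct count: the relevant eigenfunctions are harmonic and keep half of their mass away from the boundary, so the mean value property limits their number. A single polynomial then gives the convergence rate.

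Bounding dimensions through the sum of squares of orthonormal harmonic functions is a device from geometric analysis, see Li [11] and also Colding and Minicozzi [4]. Our polynomial is the classical one [2,15] with one extra factor. The spectrum involved is the Cosserat spectrum; see [6] for its history and [10] for an approach through boundary integral equations. The decay order $j^{-1/2}$ is also known for the related Neumann–Poincaré operator in three dimensions [12]. The counterexample starts from the polynomial eigenfunctions on ellipsoids found by E. and F. Cosserat [5], see also [1, Chap. 9].

Sections 2 and 3 describe the operator and the iteration, and Sect. 4 completes the convergence proof. Section 5 contains the counterexample and is not needed for that proof.

## 2 Properties of the Schur complement operator

### 2.1 Setting and standard facts

Let $d\ge2$ and $\mathbf f\in H^{-1}(\Omega)^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $L_0^2$ for the subspace of functions with zero mean. We put $\|\mathbf u\|_{H^1_0}:=\|\nabla\mathbf u\|$. Up to the end of Sect. 4, the letters $C,c$ denote positive constants that depend only on $\Omega$.

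With $\Delta^{-1}:H^{-1}\to H_0^1$ the inverse of the Dirichlet Laplacian, the solution of (1.1) is given by

$$Sp^*=\tilde f:=\operatorname{div}\Delta^{-1}\mathbf f,\qquad \mathbf u^*=\Delta^{-1}(\nabla p^*-\mathbf f),\qquad\text{where } S:=\operatorname{div}\Delta^{-1}\nabla .$$

The operator $S$ is self-adjoint. If $\gamma\in(0,1]$ is the inf-sup constant of $\Omega$, then (see [6,9])

$$\gamma^2\|p\|^2\le\|p\|_S^2:=\langle Sp,p\rangle=\|\Delta^{-1}\nabla p\|_{H_0^1}^2\le\|p\|^2\qquad(p\in L_0^2). \tag{2.1}$$

We use the standard regularity theorem for the Poisson equation [8, Theorem 8.12]:

$$w\in H_0^1,\ \ \Delta w\in L^2\quad\Longrightarrow\quad w\in H^2,\ \ \|w\|_{H^2}\le C\|\Delta w\|. \tag{2.2}$$

The distance $\delta(x):=\operatorname{dist}(x,\partial\Omega)$ is of class $C^3$ in a collar $\{\delta\le t_0\}$ [8, Lemma 14.16]. The collar is fibred by normal segments, with Jacobian bounded above and below. On each segment a smooth function $h$ satisfies $\max h^2\le\int_0^{t_0}(h^2/t_0+2|h||\nabla h|)$. Integrating over $\partial\Omega$ and using density, we get

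$$\int_{\{\delta<t\}}h^2\le Ct\,\|h\|\,\|h\|_{H^1}\qquad(h\in H^1,\ t>0), \tag{2.3}$$

the case $t>t_0$ being trivial. In particular, $\{\delta<t\}$ has measure at most $Ct$.

### 2.2 Smoothing of harmonic pressures

Let $M$ be the closure of $(I-S)L_0^2$ in $L_0^2$. It is invariant under $S$. Its elements are harmonic, because $\Delta Sg=\Delta g$ for every $g\in L_0^2$. Define the self-adjoint operator

$$K:=(2S-I)|_M .$$

The next result, and the idea of comparing $\mathbf u\cdot\nabla\rho$ with $\rho p$ in its proof, are due to Crouzeix [7].

**Lemma 2.1** *If $\partial\Omega\in C^3$, then $\|Kp\|_{H^1}\le C\|p\|$ for all $p\in M$.*

*Proof* By (2.2), $I-S$ maps $H^1\cap L_0^2$ into itself. Hence $M\cap H^1$ is dense in $M$, and we may assume $p\in M\cap H^1$. Then $\mathbf u:=\Delta^{-1}\nabla p\in H^2\cap H_0^1$ and $Kp=2\operatorname{div}\mathbf u-p\in H^1$. Choose $\rho\in C^3(\overline\Omega)$ equal to $\delta$ near $\partial\Omega$, and put

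$$w:=2\mathbf u\cdot\nabla\rho-\rho p\in H_0^1 .$$

Since $\Delta\mathbf u=\nabla p$ and $\Delta p=0$, the derivatives of $p$ cancel in $\Delta w$:

$$\Delta w=4\nabla\mathbf u:\nabla^2\rho+2\mathbf u\cdot\nabla\Delta\rho-p\,\Delta\rho .$$

Thus $\|w\|_{H^2}\le C\|p\|$ by (2.1) and (2.2).

Next we compute traces. As $\rho p=2\mathbf u\cdot\nabla\rho-w\in H^2$, the field $F:=\rho\nabla p$ belongs to $H^1$. Its trace is zero, since $F/\delta\in L^2$ implies $\min(1,\delta/t)F\to F$ in $H^1$ as $t\to0$. On $\partial\Omega$ the vector $\nu=\nabla\rho$ is the unit normal, and $\mathbf u$ and its tangential derivatives vanish. Therefore

$$\nabla\rho\cdot\nabla w=2\nu\cdot\partial_\nu\mathbf u-p=2\operatorname{div}\mathbf u-p=Kp\qquad\text{on }\partial\Omega .$$

Since $Kp$ is harmonic, Dirichlet's principle gives $\|\nabla Kp\|\le\|\nabla(\nabla\rho\cdot\nabla w)\|\le C\|p\|$. Finally, $\|Kp\|\le\|p\|$ by (2.1). $\square$

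## 3 Background on the Krylov–Uzawa iteration

Given $p_0\in L_0^2$, put $r_k:=Sp_k-\tilde f$ and $d_0:=r_0$. The CG iteration is

$$p_{k+1}=p_k-\alpha_kd_k,\quad d_{k+1}=r_{k+1}+\beta_kd_k,\qquad \alpha_k=\frac{\|r_k\|^2}{\|d_k\|_S^2},\quad\beta_k=\frac{\|r_{k+1}\|^2}{\|r_k\|^2}, \tag{3.1}$$

with velocities $\mathbf u_k:=\Delta^{-1}(\nabla p_k-\mathbf f)$. This is the iteration of [3, Sect. 3.1], with the step given the sign that CG requires. If a residual vanishes, the iterates are kept constant from then on.

The directions $d_k$ are $S$-orthogonal. The errors $e_k:=p_k-p^*$ have the optimality property [2,15]

$$\|e_k\|_S=\min\big\{\|P(S)e_0\|_S:\ \deg P\le k,\ P(0)=1\big\}. \tag{3.2}$$

Since $\mathbf u_k-\mathbf u^*=\Delta^{-1}\nabla e_k$, (2.1) gives

$$\|\mathbf u_k-\mathbf u^*\|_{H_0^1}=\|e_k\|_S,\qquad\|e_k\|\le\gamma^{-1}\|e_k\|_S. \tag{3.3}$$

## 4 Superlinear convergence on $C^3$ domains

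By Lemma 2.1 and Rellich's theorem, $K$ is compact. Let $\mu_1,\mu_2,\dots$ be its nonzero eigenvalues, repeated according to multiplicity and ordered by decreasing modulus. If there are only finitely many, we continue the sequence with zeros.

**Theorem 4.1** *If $\partial\Omega\in C^3$, then $|\mu_j|\le Cj^{-1/(d-1)}$ for all $j\ge1$.*

*Proof* Suppose $\mu_j\ne0$, and let $h_1,\dots,h_j\in M$ be orthonormal eigenfunctions for $\mu_1,\dots,\mu_j$. Lemma 2.1 gives $\|h_i\|_{H^1}\le C/|\mu_j|$. Take $t=c|\mu_j|$ with $c$ small enough. Then (2.3) yields

$$\int_{\{\delta\ge t\}}h_i^2\ge\frac12\qquad(i=1,\dots,j).$$

Let $B$ be the ball with centre $x$ and radius $\delta(x)$. The mean value property says that $h_i(x)=\langle h_i,\mathbf 1_B/|B|\rangle$, so by Bessel's inequality

$$\sum_{i=1}^jh_i(x)^2\le\frac1{|B|}=C\delta(x)^{-d}.$$

Integrating over the layers $\{2^lt\le\delta<2^{l+1}t\}$, we obtain

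$$\frac j2\le C\int_{\{\delta\ge t\}}\delta^{-d}\le C\sum_{l\ge0}(2^lt)^{1-d}\le C|\mu_j|^{1-d}.\qquad\square$$

**Remark 4.1** The proof of [3, Theorem 5.1] takes the singular values of the embedding $H^1\subset L^2$ to be of order $j^{-2/d}$. They are of order $j^{-1/d}$, since they behave like the inverse *square roots* of the Neumann eigenvalues. With this correction, that approach leads only to the rate $O(k^{-1/d})$, so the planar case of (1.2) also needs a different argument. Above, harmonicity is what improves $1/d$ to $1/(d-1)$.

The main result now follows.

**Theorem 4.2** *Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded connected domain with $\partial\Omega\in C^3$. There is $C=C(\Omega)$ such that, for all $\mathbf f\in H^{-1}(\Omega)^d$, $p_0\in L_0^2$ and $k\ge1$, the iteration (3.1) satisfies*

$$\|\mathbf u_k-\mathbf u^*\|_{H_0^1}+\|p_k-p^*\|\le\big(Ck^{-1/(d-1)}\big)^k\,\|p_0-p^*\|. \tag{4.1}$$

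*The same bound holds with $\mathbf u_{k+1}$ in place of $\mathbf u_k$. In particular, the left side of (1.2) is $O(1/k)$ for $d=2$ and $O(k^{-1/2})$ for $d=3$.*

*Proof* In (3.2) choose

$$P(\lambda):=(1-\lambda)\,G(2\lambda-1),\qquad G(\mu):=\prod_{j=1}^{k-1}\frac{\mu_j-\mu}{1+\mu_j}.$$

Here $1+\mu_j\ge\gamma^2$ by (2.1), and $P(0)=1$. An eigenvalue $\mu$ of $K$ either is a root of $G$ or satisfies $|\mu|\le|\mu_j|$ for all $j<k$. Hence $\|G(K)\|\le\prod_{j<k}(2|\mu_j|/\gamma^2)$. Since $(I-S)e_0\in M$, Theorem 4.1 gives

$$\|e_k\|_S\le\|G(K)(I-S)e_0\|\le C^k\big((k-1)!\big)^{-1/(d-1)}\|e_0\|.$$

Now (4.1) follows from (3.3) and $(k-1)!\ge(k/(2\mathrm e))^k$. The velocity index may be increased because $\|e_k\|_S$ is nonincreasing. $\square$

## 5 Sharpness of the rate in three dimensions

CG does not see multiplicities, so a lower bound requires many eigenvalues that are well separated. We find them on the spheroids

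$$\Omega_s:=\{Q<1\},\qquad Q:=R^2-sz^2,\quad R^2:=x^2+y^2+z^2,\quad 0\le s<1 .$$

### 5.1 Eigenvalues on a spheroid

For integers $n\ge m\ge0$, define $v_n^m=v_n^m(s)$ by

$$v_m^m:=0,\qquad v_n^m:=\frac{n^2-m^2}{D_n^m},\quad D_n^m:=2n-1-sv_{n-1}^m\qquad(n>m). \tag{5.1}$$

By induction on $n$, these functions are holomorphic for complex $|s|<1$, and there

$$|D_n^m|\ge n,\qquad|v_n^m|\le n. \tag{5.2}$$

**Lemma 5.1** *For $0\le s<1$, the operator $S$ on $\Omega_s$ has orthonormal eigenfunctions $\phi_{nm}\in L_0^2$, $1\le m\le n$, with eigenvalues*

$$\lambda_{nm}(s)=\tfrac12+\tfrac14\big(v_{n+1}^{m+1}-2v_{n+1}^m+v_{n+1}^{m-1}\big). \tag{5.3}$$

*Proof* Regard $S$ as a self-adjoint operator on all of $L^2$, with $S1=0$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. The map $q\mapsto\Delta((Q-1)q)$ of $\mathcal P_n$ into itself is injective by the maximum principle, hence bijective. Thus $\Delta^{-1}\mathcal P_n\subset\mathcal P_{n+2}$ and $S\mathcal P_n\subset\mathcal P_n$.

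We use the solid harmonics in Whittaker's form [14, Chap. 18]:

$$Y_n^m:=\frac1{2\pi\,n!}\int_0^{2\pi}L^n\,\mathrm e^{\mathrm im\theta}\,d\theta,\qquad L:=z+\mathrm ix\cos\theta+\mathrm iy\sin\theta,\qquad Y_{-1}^m:=0.$$

They are homogeneous harmonic polynomials of degree $n$ and depend on the azimuth $\varphi$ through the factor $\mathrm e^{\mathrm im\varphi}$. They are nonzero for $0\le m\le n$ and zero for $m>n$. With $\partial_\pm:=\partial_x\pm\mathrm i\partial_y$ we have

$$\partial_zY_n^m=Y_{n-1}^m,\qquad\partial_\pm Y_n^m=\mathrm iY_{n-1}^{m\pm1},$$

$$(n^2-m^2)Y_n^m=(2n-1)zY_{n-1}^m-R^2Y_{n-2}^m .$$

The last identity follows by taking Fourier coefficients in

$$\partial_\theta^2L^n=-n^2L^n+n(2n-1)zL^{n-1}-n(n-1)R^2L^{n-2}.$$

Since $R^2\equiv sz^2$ modulo $Q$, the recurrence and (5.1) give, by induction on $n\ge m$,

$$zY_{n-1}^m\equiv v_n^mY_n^m\pmod Q .$$

Fix $1\le m\le n$. For $l\in\{m-1,m,m+1\}$ it follows that

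$$U^l:=\tfrac12\big(zY_n^l-v_{n+1}^lY_{n+1}^l\big)=Qq_l\qquad\text{with }q_l\in\mathcal P_{n-1}.$$

We have $\Delta U^l=Y_{n-1}^l$, and $U^l-q_l$ vanishes on $\partial\Omega_s$. Hence

$$\Delta^{-1}Y_{n-1}^l=U^l-q_l+\Delta^{-1}\Delta q_l\in U^l+\mathcal P_{n-1}.$$

Now write $S=\partial_z\Delta^{-1}\partial_z+\frac12(\partial_-\Delta^{-1}\partial_++\partial_+\Delta^{-1}\partial_-)$. Modulo $\mathcal P_{n-1}$ we obtain

$$\begin{aligned}SY_n^m&\equiv\partial_zU^m+\tfrac{\mathrm i}2\big(\partial_-U^{m+1}+\partial_+U^{m-1}\big)\\&=\tfrac12\big(Y_n^m+zY_{n-1}^m-v_{n+1}^mY_n^m\big)-\tfrac14\sum_\pm\big(zY_{n-1}^m-v_{n+1}^{m\pm1}Y_n^m\big)=\lambda_{nm}Y_n^m .\end{aligned}$$

The orthogonal projection $\Pi$ onto $\mathcal P_{n-1}^\perp$ commutes with $S$. So $\Pi\operatorname{Re}Y_n^m$ is a nonzero eigenfunction with zero mean, and we normalize it to get $\phi_{nm}$. Orthogonality for different $n$ holds by construction. For different $m$ it holds because $\Pi$ commutes with rotations about the $z$-axis. $\square$

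**Remark 5.1** On the ball, (5.3) gives the known eigenvalues $\lambda_{nm}(0)=n/(2n+1)$, with multiplicity at least $n$. Thus $|\mu_j|\ge cj^{-1/2}$, which already contradicts the bound $\sum_{i\le j}|\mu_i|=O(j^{1/3})$ of [3, Theorem 5.1]. To disprove (1.2) itself, we must split these multiple eigenvalues.

### 5.2 Separation of the eigenvalues

For $N\ge2$, consider the $\kappa:=N^2$ pairs $(n,m)$ with

$$3N\le n<4N,\qquad N\le m<2N .$$

Denote the corresponding eigenvalues and eigenfunctions by $\lambda_i$ and $\phi_i$, $i=1,\dots,\kappa$. The constants below do not depend on $N$.

**Lemma 5.2** *There exist $s\in[\frac14,\frac12)$ and $c_0>0$ such that, for infinitely many $N$,*

$$\prod_{i<j}|\lambda_i(s)-\lambda_j(s)|\ge\big(c_0/\sqrt\kappa\big)^{\kappa(\kappa-1)/2}. \tag{5.4}$$

*Proof* We bound the product from above for complex $s$, bound its first nonzero Taylor coefficient from below, and apply Jensen's inequality.

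*Step 1.* Let $|s|\le\frac12$. For $n>m$ put $a_n^m:=v_n^{m+1}-v_n^m$ and, if $m\ge1$, $b_n^m:=a_n^m-a_n^{m-1}$. Taking differences in $m$ in the relation $(2n-1)v_n^m-sv_{n-1}^mv_n^m=n^2-m^2$ gives, for $n\ge m+2$,

$$\begin{aligned}D_n^ma_n^m&=s\,v_n^{m+1}a_{n-1}^m-(2m+1),\\ D_n^mb_n^m&=s\big(v_n^mb_{n-1}^m+a_{n-1}^ma_n^m+a_{n-1}^{m-1}a_n^{m-1}\big)-2 .\end{aligned}$$

By (5.2), the first relation yields $|a_n^m|\le\frac12|a_{n-1}^m|+2$. As $a_{m+1}^m=-1$, we have $|a_n^m|\le4$ throughout. The second relation then yields $|b_n^m|\le\frac12|b_{n-1}^m|+18/n$, starting from $|b_{m+1}^m|\le8$. For our pairs $(n,m)$, therefore,

$$\big|\lambda_{nm}(s)-\tfrac12\big|=\tfrac14|b_{n+1}^m|\le\tfrac14\Big(8\cdot2^{-N}+\frac{36}N\Big)\le\frac{11}N .$$

Consequently the holomorphic function

$$W_N(s):=\prod_{i<j}\frac N{22}\big(\lambda_i(s)-\lambda_j(s)\big)$$

satisfies $|W_N(s)|\le1$ for $|s|\le\frac12$.

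*Step 2.* By (5.1), the Taylor expansion at $s=0$ begins with

$$v_{n+1}^m=\frac{(n+1)^2-m^2}{2n+1}\Big(1+\frac{n^2-m^2}{4n^2-1}\,s+\cdots\Big).$$

Hence (5.3) gives

$$\lambda_{nm}(s)=\frac n{2n+1}+\frac{3m^2-n(n+1)}{(2n+1)^2(2n-1)}\,s+\cdots .$$

Consider the factor of $W_N$ that belongs to two pairs $(n,m)$ and $(n',m')$. If $n\ne n'$, its value at $0$ has modulus at least $c|n-n'|/N$. If $n=n'$, it has a simple zero at $0$, with derivative of modulus at least $c|m-m'|/N$.

For a fixed member $l$ of a block of $N$ consecutive integers, the product over the other members satisfies, for some $0\le a<N$,

$$\prod_{l'\ne l}\frac{|l-l'|}N=\frac{a!\,(N-1-a)!}{N^{N-1}}\ge2^{-N}\frac{N!}{N^N}\ge(2\mathrm e)^{-N}.$$

So, for fixed $(n,m)$, the moduli of the above coefficients, taken over all other pairs, have product at least $c^{\kappa-1}(2\mathrm e)^{-N^2-N}$. Multiplying over $(n,m)$ counts each factor twice. It follows that

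$$W_N(s)=\omega_Ns^{\ell_N}+\text{higher powers},\qquad \ell_N\le\kappa^2,\qquad|\omega_N|\ge\mathrm e^{-C\kappa^2}.$$

*Step 3.* Let $\psi$ map the unit disc conformally onto the slit disc $\{|s|<\frac12\}\setminus[\frac14,\frac12)$, with $\psi(0)=0$. The boundary of the slit disc is locally connected, so $\psi$ extends continuously to the closed unit disc [13, Theorem 2.1]. Jensen's inequality for $W_N(\psi(\zeta))/\zeta^{\ell_N}$ gives

$$\frac1{2\pi}\int_0^{2\pi}-\ln\big|W_N(\psi(\mathrm e^{\mathrm i\theta}))\big|\,d\theta\le-\ln\big|\omega_N\psi'(0)^{\ell_N}\big|\le C\kappa^2 .$$

The integrand is nonnegative by Step 1. By Fatou's lemma,

$$\liminf_{N\to\infty}\ \kappa^{-2}\Big(-\ln\big|W_N(\psi(\mathrm e^{\mathrm i\theta}))\big|\Big)<\infty\qquad\text{for almost every }\theta .$$

The set of $\theta$ with $|\psi(\mathrm e^{\mathrm i\theta})|<\frac12$ is open and nonempty, so it contains such a $\theta$. The point $s=\psi(\mathrm e^{\mathrm i\theta})$ lies on the slit. For some $C'$ it satisfies $|W_N(s)|\ge\mathrm e^{-C'\kappa^2}$ for infinitely many $N$, and this gives (5.4). $\square$

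### 5.3 A lower bound for the iteration

**Theorem 5.1** *There exist a spheroid $\Omega_s\subset\mathbf R^3$ and $p_0\in L_0^2(\Omega_s)$ such that the iteration (3.1) with $\mathbf f=0$ satisfies*

$$\limsup_{k\to\infty}\ k^{1/2}\,\|p_k-p^*\|^{1/k}>0 .$$

*Thus (1.2) fails for $d=3$, and the rate $O(k^{-1/2})$ in Theorem 4.2 cannot be replaced by $o(k^{-1/2})$.*

*Proof* Take $s$ from Lemma 5.2 and put

$$p_0:=\sum_{n\ge1}\sum_{m=1}^n2^{-n}\phi_{nm}.$$

Here $p^*=0$, and $p_k=P_k(S)p_0$ for a polynomial $P_k$ with $P_k(0)=1$. By (5.4) there are infinitely many distinct $\lambda_{nm}$, so no $p_k$ vanishes.

By (3.1), $P_k$ has degree $k$ and leading coefficient $(-1)^k\alpha_0\cdots\alpha_{k-1}$. The $S$-orthogonality of the directions gives $\|d_k\|_S\le\|r_k\|_S\le\|r_k\|$, so every $\alpha_k\ge1$.

Consider the $\kappa\times\kappa$ matrix with entries

$$\langle p_k,\phi_i\rangle=P_k(\lambda_i)\langle p_0,\phi_i\rangle\qquad(0\le k<\kappa,\ 1\le i\le\kappa).$$

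Its determinant is the Vandermonde determinant of the $\lambda_i$, multiplied by the leading coefficients of the $P_k$ and by the numbers $\langle p_0,\phi_i\rangle\ge2^{-4N}$. Its $k$th row has length at most $\|p_k\|$. Hadamard's inequality and (5.4) therefore give, for infinitely many $N$,

$$\prod_{k=0}^{\kappa-1}\|p_k\|\ge2^{-4N\kappa}\big(c_0/\sqrt\kappa\big)^{\kappa(\kappa-1)/2}. \tag{5.5}$$

Let $\varepsilon>\limsup_k k^{1/2}\|p_k\|^{1/k}$. There is $A\ge\|p_0\|$ such that $\|p_k\|\le A(\varepsilon/\sqrt k)^k$ for all $k\ge1$. Since $(\kappa/k)^k\le\mathrm e^\kappa$, this implies $\|p_k\|\le A\,\mathrm e^{\kappa/2}(\varepsilon/\sqrt\kappa)^k$, and so

$$\prod_{k=0}^{\kappa-1}\|p_k\|\le A^\kappa\big(\mathrm e\,\varepsilon/\sqrt\kappa\big)^{\kappa(\kappa-1)/2}.$$

Compare this with (5.5), take roots of order $\kappa(\kappa-1)/2$, and let $N\to\infty$ along the sequence for which (5.5) holds. We obtain $\varepsilon\ge c_0/\mathrm e$. Hence the upper limit is at least $c_0/\mathrm e>0$. $\square$
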